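# The Power of Down-Sampling in Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how well a submodular function can be maximized by elimination alone. A *down-sampling* algorithm keeps a pool of elements, observes the values of uniformly random subsets of the pool, and discards elements permanently. Balkanski and Singer introduced this primitive and obtained a $1/\log n$ approximation with it. To reach a constant they added *up-sampling*, which forces chosen elements into every sample.

For monotone functions under a cardinality constraint, we show that the optimal approximation of down-sampling is $1/2$ and that its round complexity is $\Theta(\log n)$:

- Given an estimate of the optimal value, discarding low-scoring elements *at random* achieves $1/2-\epsilon$ in $O(\log n)$ rounds. The estimate can be replaced by $O(\log n)$ parallel runs. A single run with no estimate achieves $1/4-\epsilon$.
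- No down-sampling algorithm achieves $1/2+\epsilon$, even with polynomially many rounds and $n^{\delta}$ restarts, where $\delta=\delta(\epsilon)>0$.
- A single run needs $\Omega(\log n)$ rounds for any constant approximation.

Thus up-sampling is unnecessary below $1/2$, while above $1/2$ doing without it has an exponential cost.

## 1 Introduction

This paper studies optimization by elimination. A common way to select $k$ out of $n$ features, compounds or data points is to evaluate random combinations of the candidates, drop those that contribute little, and repeat. We determine what this can guarantee when the objective is monotone and submodular.

One batch of random combinations is not enough, since no constant approximation can be obtained from polynomially many non-adaptive samples [BRS17]. Balkanski and Singer [BS18] showed that $O(\log n)$ adaptively chosen batches give a $1/3-\epsilon$ approximation, and that a constant requires $\Omega(\log n/\log\log n)$ batches. Their algorithm changes the sampling distribution in two ways. Down-sampling removes elements from all future samples, and up-sampling inserts elements into all future samples.

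### 1.1 Down-sampling

We isolate the first operation as a model of access to a function $f:2^N\to\mathbb R_{\ge0}$, where $|N|=n$. Let $\mathcal U(S,t)$ be the uniform distribution over $t$-element subsets of $S$.

**Definition.** *A **down-sampling algorithm** maintains a pool $S$, initially $N$. In each round it may discard any elements of the pool. It then receives $\mathrm{poly}(n)$ independent labeled samples $(R,f(R))$ with $R\sim\mathcal U(S,t)$, for sizes $t$ of its choice. At the end it outputs any set of at most $k$ elements.*

Computation is unrestricted. We call one decreasing sequence of pools a *run*. We also consider algorithms with several runs, which may be interleaved and may share information. Parallel runs are how [BS18] guesses the optimal value $\mathtt{OPT}$. Their number has to be limited, because a fresh run can evaluate any one set.

### 1.2 What is known about down-sampling

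The down-sampling algorithm of [BS18] discards every element whose expected marginal contribution to a random set is below a threshold. Its authors prove a $1/\log n$ approximation and argue that additional rounds do not improve this algorithm.

Later work reached $1-1/e-\epsilon$ in $O(\log n)$ rounds [BRS19, EN19, FMZ19, CQ19]. These algorithms evaluate candidates on top of a partial solution, integral or fractional, so they leave the model. We are aware of no constant guarantee for down-sampling, and of no lower bound separating it from arbitrary value queries.

*What is the best approximation achievable by down-sampling alone?*

### 1.3 Main result

The answer is $1/2$. This exceeds the $1/3$ that [BS18] obtains from both primitives together.

**Theorem.** *For every constant $\epsilon>0$, down-sampling obtains a $(1/2-\epsilon)$-approximation in expectation in $O(\log n)$ rounds. It uses either one run and an estimate of $\mathtt{OPT}$, or $O(\log n)$ parallel runs.*

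Both the ratio and the length of the run are optimal, even when $\mathtt{OPT}$ is known.

**Theorem.** *For every $\epsilon>0$ there is $\delta>0$ such that no down-sampling algorithm with $n^\delta$ runs and polynomially many samples obtains a $(1/2+\epsilon)$-approximation.*

**Theorem.** *Every down-sampling algorithm with a constant approximation samples from $\Omega(\log n)$ different pools.*

| Down-sampling | Previously | This paper |
|---|---|---|
| achievable ratio | $1/\log n$ [BS18] | $1/2-\epsilon$ |
| unachievable ratio | $1-1/e+\epsilon$ [NW78] | $1/2+\epsilon$ |
| rounds of one run for a constant ratio | $\Omega(\log n/\log\log n)$ [BS18] | $\Theta(\log n)$ |

For one run with no information about $\mathtt{OPT}$, we obtain $1/4-\epsilon$ in $O(\log n)$ rounds. The exact constant in that case remains open.

### 1.4 A threshold for learning to optimize

Consider a learner who, for each batch, names an arbitrary set of candidates and observes uniformly random subsets of it. The sets need not be nested. By the first theorem, polylogarithmically many batches suffice for any ratio below $1/2$. Counting each batch as a run, the second theorem shows that $n^{\Omega(1)}$ batches are necessary for any ratio above $1/2$. A learner who can also force elements into the samples meets no such barrier below $1-1/e$ [BRS19].

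### 1.5 Technical overview

**The algorithm.** An element may score poorly only because the pool contains many copies of it. Discarding all poor elements then loses every copy. We instead discard each with a small probability $q$ and raise the sampling rate by a factor $1/(1-q)$. In expectation, poor elements keep their presence in the sample and good elements gain presence. Whatever made an element redundant therefore persists in later samples, without being forced into them. The main difficulty is that the stopping time depends on the coins. We handle this with a variance bound that holds even when single elements carry much of the value.

**Hardness.** We use layers of decreasing size, as in the onion construction of [BS18], and hide part of the optimum in every layer. For the bound of $1/2$, the optimal elements of a layer differ from its decoys only in the presence of many elements from a rarer layer. To make a rarer layer common in its samples, the algorithm must first discard nearly all of the larger one. The core of this function adapts the fractional coverage instance of Feldman, Norouzi-Fard, Svensson and Zenklusen [FNSZ20]. For the round bound we reverse the roles: larger layers mask smaller ones, so one pool uncovers only $O(1)$ layers' worth of the optimum.

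### 1.6 Paper organization

Section 2 gives the algorithms. Sections 3 and 4 prove the two lower bounds. Further related work is in Appendix A.

## 2 Down-Sampling Achieves $1/2$ in $O(\log n)$ Rounds

Throughout, $f$ is monotone submodular with $f(\emptyset)=0$, and $f_R(D)=f(R\cup D)-f(R)$. In this section $O$ is an optimal solution.

For $w\in[0,1]^N$, let $|w|=\sum_a w_a$, and let $R\sim w$ contain each $a$ independently with probability $w_a$. The multilinear extension is $F(w)=\mathbb E_{R\sim w}f(R)$. We also use
$$H_D(w)=\mathbb E_{R\sim w}f_R(D)=F(w\vee 1_D)-F(w).$$
A sample $R\sim p1_S$ is allowed in our model: draw $t$ binomially, then sample from $\mathcal U(S,t)$. We need three standard facts (see, e.g., [CCPV11]).

- **(F1)** $F$ and $H_D$ are multilinear, so they commute with expectations over vectors with independent coordinates. The functions $\partial_aF$ and $H_D$ are nonnegative and nonincreasing.
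- **(F2)** $F$ is concave along nonnegative directions. Hence $F(cw)\ge cF(w)$ for $c\in[0,1]$, and $\sum_a w_a\partial_aF(w)\le F(w)$. This only requires $f(\emptyset)\ge0$.
- **(F3)** Let $g_S(t)=\mathbb E_{R\sim\mathcal U(S,t)}f(R)$, interpolated linearly and constant for $t\ge|S|$. This function is concave and nondecreasing, and $g_S(k)\le\mathtt{OPT}$. By Jensen's inequality, $F(p1_S)\le\max\{1,p|S|/k\}\,g_S(k)$.

Fix a small constant $q$ such that $1/q\ge4$ is an integer. If $k<1/q$, polynomially many samples from $\mathcal U(N,k)$ include an optimal set with high probability. We therefore assume $k\ge1/q$.

### 2.1 Thinning

The *score* of $a\in S$ at rate $p$ is $\partial_aF(p1_S)$, its expected marginal contribution to a sample. Our primitive is the following step. Section 2.5 implements its first line with one round of samples.

> **Thin**$(S,p,\Delta)$, for $p\le1-q$
>
> 1. Partition $S$ into a set $A$ of *high* elements, with scores at least $(1-q)\Delta$, and a set $B$ of *low* elements, with scores at most $\Delta$.
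> 2. Discard each low element independently with probability $q$. Return the remaining pool $S'$.

We track two points before the step and two after it:
$$z=p1_S,\qquad x=(1-q)z,\qquad z^+=\tfrac{p}{1-q}1_{S'},\qquad x^+=(1-q)z^+ .$$
Gains are measured at $x$ and losses at $z$.

**Lemma 1.** *Let $\mu=qp|A|$, $D\subseteq O$ and $D'=D\cup(O\cap B)$. Taking expectations over the coins of line 2:*

*(a) $\mathbb E|x^+|=|x|+\mu$ and $\mathbb EF(x^+)\ge F(x)+(1-q)\Delta\mu$.*

*(b) $\mathbb Ez^+\ge z$ and $H_{D'}(z)\le H_D(z)+\Delta|D'\setminus D|$.*

*Proof.* We have $\mathbb Ex^+=x+qp1_A$, which lies between $x$ and $z$. On the segment from $x$ to $\mathbb Ex^+$, every $a\in A$ has $\partial_aF\ge\partial_aF(z)\ge(1-q)\Delta$. With (F1), this gives (a). It also gives $\mathbb Ez^+\ge x/(1-q)=z$.

By submodularity, $f_R(D')\le f_R(D)+\sum_{a\in D'\setminus D}f_R(a)$. For $a\in B$ we have $\mathbb E_{R\sim z}f_R(a)\le\partial_aF(z)\le\Delta$. ∎

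### 2.2 Thinning has small variance

A low element can become very valuable when others are discarded in the same step. The second part of the next lemma shows that such events contribute only $O(q^2)$ to the variance.

**Lemma 2.** *Let $h:2^B\to[0,V]$ be monotone submodular, and let $T$ contain each element of $B$ independently with probability $1-q$.*

*(a) If all marginal contributions of $h$ are at most $\beta V$, then $\operatorname{Var}h(T)\le q\beta V^2$.*

*(b) If $h(B)-h(B\setminus a)\le qV$ for all $a\in B$, then $\operatorname{Var}h(T)\le12q^2V^2$.*

*Proof.* Let $d_a(T)=h(T\cup a)-h(T\setminus a)$, which does not depend on whether $a\in T$. The Efron–Stein inequality [BLM13] gives
$$\operatorname{Var}h(T)\le q(1-q)\sum_a\mathbb E\,d_a(T)^2. \tag{1}$$
By submodularity, $\sum_{a\in W}d_a(W)\le V$ for every set $W$. So if $W$ contains each element independently with probability $\pi$, then
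$$\sum_a\mathbb E\,d_a(W)\le V/\pi. \tag{2}$$
Part (a) follows from (1) and from (2) with $\pi=1-q$.

For (b), fact (F2) applied to $h$ gives
$$\mathbb E\,d_a(T)\le h(B)-(1-q)h(B\setminus a)\le2qV.$$
Let $T_1,\dots,T_{1/q}$ be independent copies of $T$, and let $W$ be their intersection. Fix $a$, and put $Y_j=d_a(T_j)$ and $Y^*=\max_jY_j$. Submodularity gives $Y^*\le d_a(W)$. Separating one largest term,
$$\sum_jY_j^2\le VY^*+\sum_jY_j\max_{i\ne j}Y_i .$$
The two factors of each product in the last sum are independent, so
$$\tfrac1q\,\mathbb E\,d_a(T)^2\le V\,\mathbb EY^*+\tfrac1q\cdot2qV\,\mathbb EY^*\le3V\,\mathbb E\,d_a(W).$$
Sum over $a$ and apply (2) with $\pi=(1-q)^{1/q}\ge1/4$. This gives $\sum_a\mathbb E\,d_a(T)^2\le12qV^2$, and (1) completes the proof. ∎

### 2.3 The approximation guarantee

Let $r$ be the least integer with $(1-q)^r\le1/n$, so that $r\le\lceil q^{-1}\ln n\rceil$.

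> **Algorithm 1**
>
> 1. Set $S\leftarrow N$, $p\leftarrow(1-q)^r$ and $\Delta\leftarrow\mathtt{OPT}/(2k)$.
> 2. While $p<1$ and $p|S|\le k$: set $S\leftarrow\textbf{Thin}(S,p,\Delta)$, then $p\leftarrow p/(1-q)$.
> 3. Return a sample from $\mathcal U(S,\min\{k,|S|\})$.

**Lemma 3.** *Algorithm 1 performs at most $r$ thinning steps. Its output has expected value at least $\big(\frac12-O(\sqrt{q\log(1/q)})\big)\mathtt{OPT}$.*

*Proof.* Let $\tau$ be the number of steps. The rate reaches $1$ after $r$ steps, so $1\le\tau\le r$. Let $S_i,p_i$ be the state after $i$ steps, and put $z_i=p_i1_{S_i}$ and $x_i=(1-q)z_i$. Let $D_i$ consist of the elements of $O$ that were low in at least one of these steps. Define
$$\Phi_i=F(x_i)-(1-q)\Delta|x_i|,\qquad \Psi_i=H_{D_i}(z_i)-\Delta|D_i|.$$

Let $\mathbb E_i$ condition on everything that precedes the coins of step $i+1$. By Lemma 1 and (F1), $\mathbb E_i\Phi_{i+1}\ge\Phi_i$ and $\mathbb E_i\Psi_{i+1}\le\Psi_i$. Since $|x_0|\le1$ and $D_0=\emptyset$,
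$$\Phi_\tau\ge-\Delta+Z,\qquad\Psi_\tau\le Z', \tag{3}$$
where $Z=\sum_{i<\tau}(\Phi_{i+1}-\mathbb E_i\Phi_{i+1})$ and $Z'=\sum_{i<\tau}(\Psi_{i+1}-\mathbb E_i\Psi_{i+1})$.

**The fluctuations are small.** The coins of step $i+1$ affect $\Phi_{i+1}$ and $\Psi_{i+1}$ through four quantities:
$$F(x_{i+1}),\qquad\Delta|x_{i+1}|,\qquad F(z_{i+1}),\qquad F(z_{i+1}\vee1_{D_{i+1}}).$$
Each is a monotone submodular function $h$ of the set of surviving low elements. Each has the following properties, with $V=3\,\mathtt{OPT}$.

- Its values lie in $[0,V]$, by (F3), $|z_{i+1}|\le2k$ and $f(D_{i+1})\le\mathtt{OPT}$.
- Its marginal contributions are at most $p_{i+1}\mathtt{OPT}$.
- It satisfies $h(B)-h(B\setminus a)\le\Delta\le qV$. For $\Delta|x_{i+1}|$ this is immediate. For the others, the argument of $F$ dominates $z_i$ when all of $B$ survives, and $\partial_aF(z_i)\le\Delta$.

By Lemma 2, each has conditional variance at most $V^2\min\{12q^2,qp_{i+1}\}$. The rates are distinct powers of $1-q$. Splitting the sum at $j=\lceil q^{-1}\ln(1/q)\rceil$ gives
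$$\sum_{j\ge0}\min\{12q^2,\,q(1-q)^j\}=O(q\log(1/q)).$$
Martingale differences are orthogonal, so $\mathbb E|Z|+\mathbb E|Z'|=O(\sqrt{q\log(1/q)})\,\mathtt{OPT}$.

**Both ways of stopping are good.** Given the final pool, the output has expected value $g_{S_\tau}(k)$.

Suppose first that $p_\tau|S_\tau|>k$. Then $|x_\tau|>(1-q)k$, and also $|x_\tau|=p_{\tau-1}|S_\tau|\le k$. By (F3) and (3),
$$g_{S_\tau}(k)\ge F(x_\tau)\ge(1-q)^2\,\mathtt{OPT}/2-\Delta+Z.$$

Otherwise $p_\tau=1$ and $|S_\tau|\le k$. Only low elements are discarded, so $O\subseteq S_\tau\cup D_\tau$. By (3),
$$g_{S_\tau}(k)=f(S_\tau)\ge\mathtt{OPT}-H_{D_\tau}(z_\tau)\ge\mathtt{OPT}/2-Z'.$$

In both cases $g_{S_\tau}(k)\ge(\frac12-2q)\mathtt{OPT}-|Z|-|Z'|$. Taking expectations proves the lemma. ∎

### 2.4 One run without knowing OPT

When $\mathtt{OPT}$ is unknown, we tie the threshold to the current value of a sample. We also slow the growth of the rate, so that samples do not become much larger than $k$.

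> **Algorithm 2**
>
> 1. Set $S\leftarrow N$ and $p\leftarrow1/n$.
> 2. While $p\le1-q$ and $(1-q)p|S|\le2k$:
>    - Set $\Delta\leftarrow2F(p1_S)/k$ and $S\leftarrow\textbf{Thin}(S,p,\Delta)$. If $\Delta=0$, all elements count as low.
>    - With $A$ the high set of this step, set $\theta\leftarrow qp|A|/k$, then $p\leftarrow p/((1-q)(1+\theta))$.
> 3. Return a sample from $\mathcal U(S,\min\{k,|S|\})$.

**Lemma 4.** *Algorithm 2 performs $O(q^{-1}\log n)$ thinning steps. Its output has expected value at least $(\frac14-O(\sqrt q))\mathtt{OPT}$.*

*Proof.* We keep the notation of Lemmas 1 and 3. A step now moves $x$ and $z$ to $x'=x^+/(1+\theta)$ and $z'=z^+/(1+\theta)$, and $\mu=\theta k$.

By (F2), $p|A|(1-q)\Delta\le F(z)=k\Delta/2$. Hence $(1-q)(1+\theta)\le1-q/2$. So the rate grows geometrically, which bounds the number of steps and gives $\sum_{i<\tau}p_i\le2/q$.

**Size.** By Lemma 1(a), $\mathbb E|x'|-k=(|x|-k)/(1+\theta)$. Moreover $\operatorname{Var}|x'|\le qp^2|S|\le4qpk$. The inequality $(u+v)_+^2\le u_+^2+2u_+v+v^2$ then gives
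$$\mathbb E(|x'|-k)_+^2\le(|x|-k)_+^2+4qpk.$$
Summing over the steps,
$$\mathbb E(|x_\tau|-k)_+^2\le8k. \tag{4}$$
Thus with probability at least $1-8/k$ we have $|x_\tau|\le2k$, and hence $p_\tau>1-q$. Since $O\subseteq S_\tau\cup D_\tau$, (F2) gives
$$\mathbb E\big[F(z_\tau)+H_{D_\tau}(z_\tau)\big]\ge(1-8/k)(1-q)\,\mathtt{OPT}. \tag{5}$$

**Value.** For one step, put $\xi=\theta F(z)/(1+\theta)$. By Lemma 1(a) and (F2),
$$\mathbb EF(x')\ge\frac{F(x)+2(1-q)\theta F(z)}{1+\theta}\ge F(x)+(1-2q)\xi .$$
By Lemma 1(b), (F1) and (F2),
$$\mathbb EH_{D'}(z')\le H_{D'}\Big(\frac z{1+\theta}\Big)\le H_{D'}(z)+\xi\le H_D(z)+\Delta|D'\setminus D|+\xi .$$

Let $\Gamma=\mathbb EF(x_\tau)$. The first of these bounds shows that $F(x_i)$ is a submartingale and that the terms $\xi$ have expected sum at most $\Gamma/(1-2q)$.

Each element of $O$ enters $D$ at most once. This happens at a stopping time $i$ and costs $\Delta\le2F(x_i)/((1-q)k)$. By optional stopping, these costs have expected sum at most $2\Gamma/(1-q)$. Finally, $\mathbb EF(z_\tau)\le\Gamma/(1-q)$.

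The left side of (5) is therefore at most $4\Gamma/(1-2q)$, so $\Gamma\ge(\frac14-O(q))\mathtt{OPT}$. By (F3),
$$g_{S_\tau}(k)\ge F(x_\tau)-\mathtt{OPT}\cdot(|x_\tau|-k)_+/k.$$
By (4), the subtracted term has expectation at most $\sqrt{8/k}\,\mathtt{OPT}=O(\sqrt q)\,\mathtt{OPT}$. ∎

### 2.5 The full algorithm

It remains to compute the partition in **Thin** from labeled samples. Let $v=\max_{a\in S}f(a)$, so that labels are at most $nv$. For $R\sim p1_S$, the statistic
$$f(R)\,\frac{\mathbb 1[a\in R]-p}{p(1-p)}$$
has mean $\partial_aF(p1_S)$. At every step, $p\ge1/(2n)$ and $1-p\ge q\ge1/n$. By Hoeffding's inequality, $\mathrm{poly}(n)$ samples estimate $F(p1_S)$ and all scores within $\eta=qpv/(16k)$, except with probability $n^{-4}$.

In Algorithm 1 we have $\Delta\ge v/(2k)$, and in Algorithm 2 we have $F(p1_S)\ge pv$. In both cases $\eta\le q\Delta/8$. Given an estimate $\hat\Delta\in(1\pm q/4)\Delta$, declare an element high when its estimated score exceeds $(1-q/2)\hat\Delta$. The resulting partition is valid.

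Algorithm 2 obtains $\hat\Delta$ from the same samples. Algorithm 1 obtains it from an estimate in $(1\pm q/4)\mathtt{OPT}$. To account for failures, couple the algorithm with one that replaces any invalid partition by a valid one. The two differ with probability $O(1/n)=O(q)$.

If no estimate is supplied, one round of singleton samples finds $\max_af(a)$ with high probability. This determines $\mathtt{OPT}$ within a factor $k$. As in [BS18], we then try $O(q^{-1}\log k)$ geometrically spaced guesses in parallel and return the output with the best label. Taking $q=\Theta(\epsilon^2/\log(1/\epsilon))$ proves the main result of this section.

**Theorem 1.** *For every constant $\epsilon\in(0,1/4)$, down-sampling achieves the following expected approximations in $O(\epsilon^{-2}\log(1/\epsilon)\log n)$ rounds:*

1. *$1/2-\epsilon$ with one run, given $\mathtt{OPT}$ within a factor $1\pm q/4$;*
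2. *$1/2-\epsilon$ with $O_\epsilon(\log n)$ parallel runs and no estimate;*
3. *$1/4-\epsilon$ with one run and no estimate.*

## 3 Down-Sampling Cannot Beat $1/2$

We prove the lower bound for a larger class of algorithms. A **$\delta$-relaxed** algorithm uses at most $n^\delta$ runs and polynomially many samples in total. It has two extra abilities.

- It may sample from any product distribution on a current pool $S$ whose marginal probabilities on $S$ are within a factor $n^\delta$ of one another.
- After drawing $R$ from a pool $S$, it may ask for $f(T)$ for any sets $T\subseteq S$ with $|T\triangle R|\le\delta k$.

So neither mild reweighting nor a small amount of up-sampling will help.

### 3.1 The construction

Fix an integer $m\ge2$ and let $\delta=1/(2m^3)$. Let $n$ be large and $\log^2n\le k\le n^\delta$. Set
$$K=\frac{2k}{m(m+1)},\qquad d=\lfloor K/m\rfloor,\qquad\rho=\lfloor n^{1/m}\rfloor .$$
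Then $K\ge2$ and $d\ge k/m^3=2\delta k$.

Partition $N$ into layers $L_1,\dots,L_m$ with $|L_j|=\rho^j$ for $j<m$, so that $|L_m|\ge\rho^m/2$. The algorithm may know the layers. Independently for each $j$, let $O_j$ be a uniformly random subset of $L_j$ of size $\lfloor jK\rfloor$. Their union $O$ has size at most $k$. The other elements are *decoys*.

There are $m$ items of unit value. Informally, a decoy in $L_j$ spreads its coverage over items $1,\dots,j$, while an element of $O_j$ concentrates the same amount on item $j$. For nonnegative integer vectors $x,y$ with $y_j\le jK$, define
$$\beta_j=e^{-1/(Kj^2)},\qquad u_i(x)=\prod_{j\ge i}\beta_j^{x_j},\qquad c_i(y_i)=i\,(1-\beta_i^{y_i}),$$
$$G(x,y)=\sum_{i=1}^m\Big(1-u_i(x)\big(1-c_i(y_i)\big)\Big).$$
Note that $0\le c_i(y_i)\le y_i/(Ki)\le1$.

A few elements of a rare layer must reveal nothing, so the first $d$ elements of each layer bypass $G$. For $T\subseteq N$, let $t_j=|T\cap L_j|$ and $s_j=|T\cap(L_j\setminus O_j)|$. Put
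$$x_j=(s_j-d)_+,\qquad y_j=(t_j-d)_+-x_j=\min\{|T\cap O_j|,\,(t_j-d)_+\}.$$
The hard function is
$$f^O(T)=\min\Big\{m,\ G(x,y)+\frac1K\sum_j\min\{t_j,d\}+\frac{|T|}k\Big\}.$$
Let $f^\emptyset$ be the same function with every $O_j$ empty.

**Lemma 5.** *The function $f^O$ is monotone submodular.*

*Proof.* Increasing $x_j$ or $y_j$ by one increases $G$ by, respectively,
$$G_j^x=(1-\beta_j)\sum_{i\le j}u_i(1-c_i),\qquad G_j^y=(1-\beta_j)\,u_j\,j\beta_j^{y_j}.$$
Both are nonnegative and nonincreasing in all coordinates. Since $u_i\le u_j$ for $i\le j$, and $j-c_j=j\beta_j^{y_j}$,
$$G_j^x\le G_j^y\le\frac1{Kj}\le\frac1K. \tag{6}$$

Consider $g(T)=G(x,y)+\frac1K\sum_j\min\{t_j,d\}$. The marginal contribution of $a\in L_j\setminus T$ to $g$ is:

1. $1/K$, if $t_j<d$;
2. $G_j^y$, if $t_j\ge d$ and either $a\in O_j$ or $s_j<d$;
3. $G_j^x$, otherwise.

As $T$ grows, $x$ and $y$ do not decrease, and $a$ can only move down this list. By (6), $g$ is monotone submodular. Adding $|T|/k$ and truncating at $m$ preserve both properties. ∎

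**Lemma 6.** *We have $f^O(O)\ge m-1-\ln m$. Every $T$ with $|T|\le k$ has $f^\emptyset(T)\le m/2+9/4$.*

*Proof.* By (6), an element that bypasses $G$ contributes at least as much as it would inside $G$. Hence $g(O)\ge\sum_jc_j(\lfloor jK\rfloor)$. The first claim follows from
$$c_j(\lfloor jK\rfloor)\ge j(1-e^{-1/j})-\frac1{Kj}\ge1-\frac1j .$$

For the second claim, $y=0$. Let $\lambda_i=\sum_{j\ge i}x_j/(Kj^2)$ and $w_i=(2i-1)/(2m)$. Since $\sum_{i\le j}(2i-1)=j^2$,
$$\sum_iw_i\lambda_i=\frac{\sum_jx_j}{2mK}\le\frac{m+1}4 .$$
Also $\sum_iw_i=m/2$. Convexity of $w\ln w$ gives $\sum_iw_i\ln w_i\le m\int_0^1w\ln w\,dw=-m/4$. The tangent bound $1-e^{-\lambda}\le1-w+w\ln w+w\lambda$ now yields
$$G(x,0)=\sum_i(1-e^{-\lambda_i})\le\frac m2-\frac m4+\frac{m+1}4=\frac m2+\frac14 .$$
The other two summands of $f^\emptyset(T)$ are at most $1$ each. ∎

### 3.2 Optimal elements are discarded before they can be recognized

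**Lemma 7.** *If $f^O(T)\ne f^\emptyset(T)$, then $|T|<mk$, and there are $i<j$ with $t_i>d$ and $T\cap O_j\ne\emptyset$.*

*Proof.* If $|T|\ge mk$, both values equal $m$. If every $t_i\le d$, then $x=y=0$ for both functions.

Otherwise let $\ell$ be the least index with $t_\ell>d$, and suppose that $T$ avoids $O_j$ for all $j>\ell$. The terms $i>\ell$ of $G$ are then the same for both functions. For $i<\ell$ we have $x_i=y_i=0$, so $u_i=u_\ell$. Therefore, with $u_{m+1}=1$,
$$\sum_{i\le\ell}u_i(1-c_i)=u_\ell\,(\ell-c_\ell)=\ell\,u_{\ell+1}\,\beta_\ell^{x_\ell+y_\ell}.$$
Since $x_\ell+y_\ell=t_\ell-d$, this sum is also the same for both functions. ∎

**Lemma 8.** *Any $\delta$-relaxed algorithm run on $f^O$ outputs a set of value at most $m/2+9/4$ with probability $1-o(1)$. The probability is over $O$, the samples and the algorithm's coins.*

*Proof.* Execute the algorithm on $f^\emptyset$, and draw $O$ independently of this execution. For $i<m$, call a pool *$i$-small* if it has at most $n^{2\delta}|L_i|$ elements. We show that each of three events has probability $o(1)$.

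*Event 1: for some $i$ and some run, the first $i$-small pool of the run meets $\bigcup_{j>i}O_j$.* A fixed element lies in this union with probability at most $2k/(\rho|L_i|)$. The event therefore has probability at most
$$n^\delta\cdot m\cdot n^{2\delta}\cdot2k/\rho=O(n^{4\delta-1/m})=o(1).$$

*Event 2: for some $i<m$, a sample $R$ from a pool that is not $i$-small has $|R|\le2mk$ and $|R\cap L_i|>d/2$.* Condition on the history before one sample. We use Chernoff bounds, which also hold for sampling without replacement [Hoe63].

If $\mathbb E|R|>4mk$, then $|R|\le2mk$ has probability at most $e^{-mk/2}$. Otherwise each element is sampled with probability at most $4mkn^\delta/|S|$. Then $\mathbb E|R\cap L_i|\le4mkn^{-\delta}\le d/4$, so $|R\cap L_i|>d/2$ has probability at most $e^{-d/12}$. Both bounds are $n^{-\omega(1)}$, and a union bound over the samples applies.

*Event 3: the output meets $O$.* This has probability at most $k^2/\rho=o(1)$.

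Suppose that none of these events occurs. Consider an evaluated set $T\subseteq S$, derived from a sample $R$ of the pool $S$. Assume $|T|<mk$ and $t_i>d$ for some $i<m$. Since $|T\triangle R|\le d/2$, we have $|R|\le2mk$ and $|R\cap L_i|>d/2$. So $S$ is $i$-small. It is contained in the first $i$-small pool of its run, and hence $T$ avoids $O_j$ for all $j>i$.

By Lemma 7, every answer in the execution agrees with $f^O$. With the same randomness, the execution on $f^O$ is therefore identical. Its output avoids $O$, so it has the same value under both functions, and Lemma 6 bounds this value. ∎

By symmetry, $\mathtt{OPT}$ is the same for every choice of $O$, so it can be built into the algorithm. The ratio $(m/2+9/4)/(m-1-\ln m)$ tends to $1/2$ as $m$ grows. Averaging over $O$ gives the main result of this section.

**Theorem 2.** *For every $\epsilon>0$ there is $\delta>0$ such that the following holds for $\log^2n\le k\le n^\delta$. For every $\delta$-relaxed algorithm, even one given $\mathtt{OPT}$, there is a monotone submodular function on which it obtains a $(1/2+\epsilon)$-approximation with probability $o(1)$.*

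## 4 Down-Sampling Requires $\Omega(\log n)$ Rounds

We return to plain samples from $\mathcal U(S,t)$ and count the pools that an algorithm samples from. They need not be nested. A single run uses at most one new pool per round.

### 4.1 The construction

Fix $\alpha\in(0,1)$ and let $\log^3n\le k\le\sqrt n$. Set
$$b=\lceil16/\alpha^2\rceil+1,\qquad M=\lfloor\log_b\sqrt n\rfloor,\qquad K=\lfloor k/M\rfloor .$$
Then $K=\Omega(\log^2n)$ and $MK\le k\le2MK$.

Take disjoint layers $L_1,\dots,L_M$ with $|L_j|=2kb^{j-1}$, known to the algorithm. Their total size is at most $n$, and the remaining elements have no value. Put each element of $L_j$ into $O_j$ independently with probability $2K/|L_j|$, and let $O=\bigcup_jO_j$. With $t_j=|T\cap L_j|$ and $y_j=|T\cap O_j|$, define
$$\kappa_j=\frac8\alpha\sum_{i>j}b^{\,j-i}t_i,\qquad f(T)=\sum_{j=1}^M\min\big\{K,\ y_j+\min\{t_j-y_j,\alpha K\}+\kappa_j\big\}.$$

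Each term truncates a monotone submodular function, so $f$ is monotone submodular. With probability $1-o(1)$, every $|O_j|\ge K$, and then $\mathtt{OPT}=MK$. For $|T|\le k$ we have $\sum_j\kappa_j\le8k/(\alpha(b-1))\le\alpha MK$, so
$$f(T)\le|T\cap O|+2\alpha MK. \tag{7}$$

### 4.2 One pool exposes little of the optimum

For a pool $S$, let $\sigma_j=|S\cap L_j|/|L_j|$. Call layer $j$ *exposed* if $\sigma_j>2\sigma_i$ for all $i>j$. From one exposed layer to the next, $\sigma$ drops by a factor of at least two. Hence
$$\sum_{j\text{ exposed}}\sigma_j\le2. \tag{8}$$

**Lemma 9.** *Suppose layer $j$ is not exposed in $S$, and let $R\sim\mathcal U(S,t)$ for any $t$. With probability at least $1-e^{-\alpha K/6}$, the $j$th term of $f(R)$ equals $\min\{K,t_j+\kappa_j\}$.*

*Proof.* The equality holds whenever $t_j\le\alpha K$ or $\kappa_j\ge K$. If $\mathbb Et_j\le\alpha K/2$, a Chernoff bound gives the first condition with the stated probability.

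Otherwise choose $i>j$ with $\sigma_i\ge\sigma_j/2$. Then
$$\mathbb Et_i\ge\tfrac12b^{i-j}\,\mathbb Et_j>b^{i-j}\alpha K/4.$$
Except with probability $e^{-b\alpha K/32}\le e^{-\alpha K/6}$, we have $t_i\ge b^{i-j}\alpha K/8$. This implies $\kappa_j\ge K$. ∎

**Theorem 3.** *For every constant $\alpha\in(0,1)$ there is $c>0$ such that the following holds for large $n$ and $\log^3n\le k\le\sqrt n$. No algorithm that draws polynomially many uniform samples from at most $c\log n$ adaptively chosen pools obtains a $4\alpha$-approximation in expectation, even given $\mathtt{OPT}$.*

*Proof.* Suppose the algorithm uses $r\le\alpha M/4$ pools. Tell it that the optimum is $MK$, and simulate the labels as follows. When it chooses a pool $S$, reveal $S\cap O_j$ for every exposed $j$. For a sample from $S$, compute the exposed terms of $f$ exactly, and use $\min\{K,t_j+\kappa_j\}$ for the others. By Lemma 9 and a union bound, all simulated labels are correct with probability $1-o(1)$.

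The simulation depends only on memberships in $O$ that have been revealed. Given its history, all other memberships remain independent with their original probabilities. By (8), the expected number of new elements of $O$ revealed by one pool is at most
$$\sum_{j\text{ exposed}}|S\cap L_j|\cdot\frac{2K}{|L_j|}\le4K .$$
The output $T$ contains in expectation at most $k\cdot2K/|L_1|=K$ unrevealed elements of $O$. So in the simulation, $\mathbb E|T\cap O|\le(4r+1)K$.

By (7) and $f\le MK$, the real algorithm has expected value at most
$$(4r+1)K+2\alpha MK+o(MK)\le(3\alpha+o(1))MK.$$
Since $\mathtt{OPT}=MK$ with probability $1-o(1)$, on some instance with this optimum the expected ratio is below $4\alpha$. As $M=\Omega_\alpha(\log n)$, the theorem follows. ∎

## Appendix A: Additional Related Work

**Streaming.** The constant $1/2$ is also optimal for one-pass streaming with small memory [BMKK14, FNSZ20], and we borrow from both sides of that result. The threshold $\mathtt{OPT}/(2k)$ and the two cases in Lemma 3 follow the analysis of threshold algorithms such as [BMKK14]. The accounting behind $1/4$ resembles that of algorithms which maintain one solution by swaps [BFS15, CK15]. All of these evaluate elements against a stored solution, which our model does not allow.

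Decoys that spread their coverage over nested sets of items come from [FNSZ20]. Section 3 replaces arrival order by layer size and adds a buffer of $d$ elements per layer, in the spirit of the truncations in [BS18]. The resulting bound places no limit on memory and survives $n^\delta$ restarts.

**Parallel algorithms and lower bounds.** In expectation, a thinning step multiplies the profitable coordinates of a fractional point by a fixed factor. Such updates are standard in parallel packing algorithms [You01, CQ19]. Here they are carried out by deletions, so every point visited is uniform on its support.

For arbitrary queries, Li, Liu and Vondrák [LLV20] use layers that shrink by constant factors to prove round lower bounds for ratios approaching $1-1/e$. Theorem 3 also uses such layers. It applies to every constant ratio, in our more restricted model.

**Subsampling and pruning.** Harshaw et al. [HKFK21] discard elements at random and run greedy or local search on the rest. Kuhnle [Kuh26] studies how to shrink the ground set while retaining a good solution. Both use value queries to chosen sets, whereas in down-sampling the choice of pool and sample size is the algorithm's only control over what it observes.
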